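# A 5/12-Approximation for Non-monotone Two-Stage Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-stage submodular maximization, one keeps a summary of $l$ items from which each of $m$ submodular functions later selects at most $k$. For non-negative, non-monotone functions, Tang (2023) proved an approximation ratio of $1/(2e)\approx0.184$. We raise it to $5/12-\varepsilon\approx0.416$ for all $k$ and $l$, in time polynomial in the input size and $1/\varepsilon$. The algorithm returns both the summary and the $m$ second-stage solutions, a task for which no ratio above $8/17\approx0.471$ is possible. The proof combines an inequality for random sets conditioned on their size with a rounding step that meets the budget $l$ exactly and at no cost in the ratio.

## 1. Introduction

A data summary often has to serve many users. Each user values sets of items through a submodular function and can take only a few items. Balkanski et al. (2016) modeled the choice of a common summary as *two-stage submodular maximization*: select $l$ items so as to maximize the total value obtained when every user picks the best subset of at most $k$ of them. Objectives that penalize redundancy are not monotone, and for such objectives Tang (2023) gave the first constant ratio, $1/(2e)$.

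Our main result (Theorem 1) is a randomized $(5/12-\varepsilon)$-approximation under the same assumptions, for every $k$ and $l$. For $k\ge6$ the ratio improves to $\frac49\bigl(1-\frac1{7\sqrt k}\bigr)-\varepsilon$. The algorithm takes polynomial time, although it is slower than Tang's.

### 1.1 Related Work

For monotone functions, Balkanski et al. (2016) used a continuous relaxation to approach $1-1/e$ as $k$ grows, and Stan et al. (2017) obtained $(1-e^{-2})/2$ for all $k$. Mitrovic et al. (2018) studied streaming and distributed versions. Nikolaou et al. (2025) applied online convex optimization to a class of monotone objectives. For non-monotone functions, Tang's ratio is the best that we know to have been published for this problem.

The single-stage problem has advanced quickly. After the $0.401$-approximation of Buchbinder and Feldman (2024), Aggarwal and Du (2026) reached $2\sqrt3-3\approx0.464$ over down-closed convex sets; see also arXiv:2612.50790 on the optimal threshold. Feldman and Kuhnle (2026) showed that no subexponential-time algorithm beats $8/17$, even under a cardinality constraint. Taking $m=1$ and $l=k$, this bound applies to every two-stage algorithm that outputs second-stage solutions.

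A single-stage ratio $\alpha$ can be carried over to two stages by solving the relaxation of Balkanski et al. and applying contention resolution (Chekuri et al. 2014, Kashaev and Santiago 2023). Ignoring any first-stage loss, this yields $\alpha(1-e^{-k}k^k/k!)$. At $k=2$ that is below $0.339$ for $\alpha=2\sqrt3-3$, and below $0.344$ for every $\alpha\le8/17$. With $\alpha=2\sqrt3-3$, our guarantee is the larger one for $2\le k\le37$, and the transferred guarantee is the larger one for large $k$. Our improvement is thus in the ratio valid for all $k$, which is the quantity bounded by Tang's theorem.

We borrow several ideas. The use of online linear optimization to cancel a linear error term follows the linearizable framework of Pedramfar and Aggarwal (2024). Aggarwal and Lu (2026a,b) derive such comparisons for non-monotone objectives by changing one coordinate at a time, a device that goes back to the double greedy analysis of Buchbinder et al. (2015). Our Lemma 2 is an argument of this type. Summed over all sizes it gives a $4/9$ comparison for product distributions, which is weaker than that of Aggarwal and Du and for which we claim no novelty. Our contribution is to prove the comparison for each size separately and to use it to handle both cardinality constraints. The distributions involved are those of conditional Poisson sampling (Hájek 1964). Lemma 1(a) is a constructive case of a theorem of Efron (1965), and the extremal argument in Lemma 3 follows Hoeffding (1956).

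## 2. Problem Formulation

We have value oracles for non-negative submodular functions $f_1,\dots,f_m$ on a set $\Omega$ of $n$ items. For a function $f$, write $\Delta(u,A)=f(A\cup\{u\})-f(A)$. Submodularity means that $\Delta(u,A)\ge\Delta(u,B)$ whenever $A\subseteq B$ and $u\notin B$. The value of a summary $S$ is
$$F(S)=\sum_{i=1}^m\ \max_{A\subseteq S,\ |A|\le k}f_i(A).$$
Let $O$ maximize $F$ among sets of size at most $l$, and let $O_i\subseteq O$ attain the $i$-th maximum. We may assume that $1\le k\le l\le n$ and, since $F$ is monotone, that $|O|=l$.

For a non-negative vector $x$, put $|x|=\sum_ux_u$ and $x^A=\prod_{u\in A}x_u$. We use the relaxation
$$\mathcal K=\bigl\{(y,x^1,\dots,x^m):\ |y|=l,\ \ 0\le x^i\le y\le\mathbf 1\text{ and }|x^i|\le k\text{ for all }i\bigr\},$$
which contains $(\mathbf 1_O,\mathbf 1_{O_1},\dots,\mathbf 1_{O_m})$. Running times assume exact arithmetic on reals.

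## 3. Algorithm Design and Analysis

**Distributions.** For weights $w\in\mathbb R_{\ge0}^\Omega$ and $\lambda\ge0$, define $c_j=c_j(w,\lambda)$ by
$$\sum_{j\ge0}c_jz^j=e^{\lambda z}\prod_{u\in\Omega}(1+w_uz).$$
When $c_j>0$, let $\pi_j(w,\lambda)$ be the distribution that gives each set $A$ with $|A|\le j$ the probability
$$\frac1{c_j}\,w^A\,\frac{\lambda^{j-|A|}}{(j-|A|)!}\qquad(0^0=1).$$
We call $j$ the *level*, and picture $j$ slots of which $j-|A|$ are *blank*.

Since $e^{\lambda z}$ is the limit of $(1+\lambda z/\nu)^\nu$, Newton's inequalities apply. The positive $c_j$ form an initial segment, on which
$$(j+1)\,c_{j+1}/c_j\ \text{ is non-increasing in $j$, and equals }|w|+\lambda\text{ at }j=0.\tag{1}$$
In particular, $(c_j)$ is log-concave.

Let $E_j$ be the coefficients obtained after deleting an item $u$, with $E_{-1}=0$. Under $\pi_j(w,\lambda)$,
$$\Pr[u\in A]=\frac{w_uE_{j-1}}{E_j+w_uE_{j-1}}.\tag{2}$$
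Given the indicator $\chi$ of $u\in A$, the other items follow the distribution of level $j-\chi$ on $\Omega\setminus\{u\}$. Hence $\pi_j(w,\lambda)$ can be sampled item by item in polynomial time.

**Ascent directions.** Consider one function $f$ and a vector $x\in[0,1]^\Omega$ with $|x|\le k$. Put $\lambda=k-|x|$, abbreviate $\pi_j=\pi_j(x,\lambda)$, and let $N$ be a random integer with
$$\Pr[N=j]=p_j=\frac{c_j(x,\lambda)}{Z},\qquad Z=e^\lambda\prod_u(1+x_u).$$
The numbers $p_0,\dots,p_k$ are positive, because either $\lambda>0$ or $x$ has at least $k$ positive entries. Set
$$Q=\Pr[N\ge k],\qquad r=p_k/p_{k-1},\qquad\eta=1/16.$$
By (1), $r\le1$. Let $q=\max\{Q-\eta,0\}$ if $k\ge2$ and $r>1/4$, and let $q=0$ otherwise. Let $\omega$ be the distribution on $\{0,\dots,k-1\}$ proportional to
$$(p_0,\ \dots,\ p_{k-2},\ p_{k-1}+q).$$

Number the items $1,\dots,n$ so that $\mu_u=x_u(1-x_u)$ is non-decreasing. Write $A_{<u}=\{u'\in A:u'<u\}$, and similarly $A_{\le u}$ and $A_{>u}$. Define the vector $d(A)$ by
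$$d_u(A)=\begin{cases}\Delta(u,A_{<u})&\text{if }u\notin A,\\ \Delta(u,A_{<u}\cup\Omega_{>u})&\text{if }u\in A.\end{cases}$$
The procedure $\textsf{Direction}(f,x)$ draws $j\sim\omega$, then draws $A\sim\pi_j$, and returns $d(A)$.

**The algorithm.** Let $M=\max_i\max_{|A|\le1}f_i(A)$. If $M=0$, all functions vanish, so assume $M>0$. Algorithm 1 runs projected ascent over $\mathcal K$ and samples the summary from a random iterate. Algorithm 2 then finds a solution inside the summary for each function.

> **Algorithm 1: $\textsf{Level-Sampling}$**
> 1. Set $H=\lceil2m^2n^4/\varepsilon^2\rceil$ and $\sigma=\sqrt2/(nM\sqrt H)$. Choose any $z_1\in\mathcal K$.
> 2. For $t=1,\dots,H$, writing $z_t=(y_t,x_t^1,\dots,x_t^m)$:
>    - draw $d_t^i=\textsf{Direction}(f_i,x_t^i)$ for each $i$;
>    - let $z_{t+1}$ be the Euclidean projection of $z_t+\sigma(0,d_t^1,\dots,d_t^m)$ onto $\mathcal K$.
> 3. Choose $t\in\{1,\dots,H\}$ uniformly and draw $S\sim\pi_l(y_t,0)$.
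> 4. Return $S$ and the sets $T_i=\textsf{Extract}(S,y_t,x_t^i,f_i)$.

> **Algorithm 2: $\textsf{Extract}(S,y,x,f)$**
> 1. Using Lemma 1(b), draw $A\subseteq S$ with distribution $\pi_l(x,l-|x|)$.
> 2. Retain each of the $l-|A|$ blanks independently with probability $(k-|x|)/(l-|x|)$. Let $N'$ be $|A|$ plus the number of retained blanks.
> 3. Put $A_{N'}=A$. Using Lemma 1(a) with parameters $(x,k-|x|)$, draw $A_{j-1}\subseteq A_j$ for $j=N',\dots,1$.
> 4. Return the set of largest $f$-value among $A_0,\dots,A_{\min\{N',k\}}$.

The vector $y_t$ has at least $l$ positive entries, so $S$ is well defined and has exactly $l$ items. If $l=|x|$, step 2 of $\textsf{Extract}$ has no blanks to process. Each $T_i$ is a subset of $S$ with at most $k$ items. The next lemma supplies the two sampling steps.

**Lemma 1.** *Let $B\sim\pi_j(w,\lambda)$. From $B$ one can draw, in polynomial time, a subset whose distribution is*

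*(a) $\pi_{j-1}(w,\lambda)$, if $j\ge1$;*

*(b) $\pi_j(w',\lambda+|w|-|w'|)$, for any given $w'$ with $0\le w'\le w$.*

*Proof.* (a) We use induction on the number of items. The case of no items is trivial. Fix an item $u$. By log-concavity, the probability (2) is non-decreasing in the level. If $u\in B$, keep it with probability equal to the ratio of (2) at level $j-1$ to (2) at level $j$. This gives $u$ the required marginal.

If $u$ was in $B$ and is discarded, the other items already have the required level $j-1$, and we keep them all. In the two remaining cases their level is one too high, and we apply the induction hypothesis.

(b) It suffices to lower one weight $w_u$ by $\delta$ while raising $\lambda$ by $\delta$. With $E(z)=\sum_iE_iz^i$, the old and new generating functions are
$$(1+w_uz)\,E(z)\qquad\text{and}\qquad\bigl(1+(w_u-\delta)z\bigr)e^{\delta z}\,E(z).$$
Let $\chi$ indicate $u\in B$. In the new distribution, attribute each blank independently to the factor $e^{\delta z}$ with probability $\delta/(\lambda+\delta)$. Let $\chi'$ indicate the presence of $u$, and let $s$ be $\chi'$ plus the number of blanks so attributed. Given $(\chi',s)$, the other items have level $j-s$, with their old weights and the old $\lambda$. We claim that
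$$\Pr[\chi'=1]\le\Pr[\chi=1]\le\Pr[s\ge1].\tag{3}$$

The series $(1+(w_u-\delta)z)e^{\delta z}$ dominates $1+w_uz$ coefficientwise, so the new normalizer $c_j'$ is at least $c_j$. Hence $\Pr[s=0]=E_j/c_j'\le E_j/c_j=\Pr[\chi=0]$, which is the second inequality.

The first inequality is trivial if $E_j=0$. Otherwise $E_{i-1}\le(E_{j-1}/E_j)E_i$ for all $i\le j$. The coefficients $E_i'$ of $e^{\delta z}E(z)$ therefore satisfy $E_{j-1}'/E_j'\le E_{j-1}/E_j$, and (2) gives the claim.

Since $\chi'\le s$, (3) yields a coupling with $\chi'\le\chi\le s$. Draw $(\chi',s)$ from this coupling given $\chi$. Keep $u$ if $\chi'=1$, and apply part (a) to $B\setminus\{u\}$ a total of $s-\chi$ times. All the probabilities used are computed from coefficients of degree at most $j$. $\square$

### 3.1 Performance analysis

A call to $\textsf{Direction}$ uses $O(n)$ function evaluations, and a call to $\textsf{Extract}$ uses at most $k+1$. The total is $O(m^3n^5/\varepsilon^2)$. Each projection is a convex quadratic program of polynomial size, so the running time is polynomial in $n$, $m$ and $1/\varepsilon$.

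**Theorem 1.** *For all $k$, $l$ and $\varepsilon\in(0,1)$, $\textsf{Level-Sampling}$ returns a set $S$ of size $l$ and sets $T_i\subseteq S$ of size at most $k$ such that*
$$\mathbb E[F(S)]\ \ge\ \mathbb E\Bigl[\sum_{i=1}^mf_i(T_i)\Bigr]\ \ge\ \Bigl(\frac5{12}-\varepsilon\Bigr)F(O).$$

The proof first treats a single function. Lemma 2 bounds the value of any set by the values at three consecutive levels, up to a linear term. Lemmas 3 and 4 combine these bounds without using a level above $k$. Lemma 5 shows that fixing the size of the summary loses nothing. The ascent in Algorithm 1 then removes the linear terms.

Fix $f$, $x$ and a comparison set $B\subseteq\Omega$. For $0\le j\le k$, define
$$g_j=\mathbb E_{A\sim\pi_j}[f(A)],\qquad L_j=f(B)-\bigl\langle\mathbb E_{A\sim\pi_j}[d(A)],\ \mathbf 1_B-x\bigr\rangle.$$
Note that $g_0=f(\emptyset)$. Terms with index $-1$ are read as zero.

**Lemma 2.** *For $0\le j\le k-1$,*
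$$p_jL_j\le p_{j+1}(g_{j+1}-g_0)+p_jg_j+\tfrac14\,p_{j-1}g_{j-1}.$$

*Proof.* Put $a_u(A)=\Delta(u,A_{<u})$ and $b_u(A)=-\Delta(u,A_{<u}\cup\Omega_{>u})$. Neither depends on whether $u\in A$.

Pass from $B$ to $A$ through the sets $A_{\le u}\cup B_{>u}$ for $u=0,\dots,n$. By submodularity, deleting $u\in B\setminus A$ lowers the value by at most $a_u(A)$, and inserting $u\in A\setminus B$ lowers it by at most $b_u(A)$. Thus $f(B)\le f(A)+\langle d(A),\mathbf 1_B-\mathbf 1_A\rangle$, or equivalently
$$f(B)-\langle d(A),\mathbf 1_B-x\rangle\le f(A)+\sum_{u\notin A}x_ua_u(A)+\sum_{u\in A}(1-x_u)b_u(A).\tag{4}$$

Let $P_j(A)=p_j\pi_j(A)$. This equals $x^A\lambda^{j-|A|}/(Z\,(j-|A|)!)$ if $|A|\le j$, and zero otherwise. Consequently
$$x_uP_j(A)=P_{j+1}(A\cup\{u\})\qquad\text{for }u\notin A.\tag{5}$$
Multiply (4) by $P_j(A)$ and sum over $A$. The left side becomes $p_jL_j$, and the first term on the right becomes $p_jg_j$. By (5), the second term becomes
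$$\sum_AP_{j+1}(A)\sum_{u\in A}a_u(A)=\sum_AP_{j+1}(A)\bigl(f(A)-f(\emptyset)\bigr)=p_{j+1}(g_{j+1}-g_0).$$
Again by (5), the third term becomes $\sum_AP_{j-1}(A)\sum_{u\notin A}\mu_ub_u(A)$.

To bound the inner sum, let $Y_u=A_{\le u}\cup\Omega_{>u}$. The difference $f(Y_u)-f(Y_{u-1})$ is $b_u(A)$ if $u\notin A$, and zero otherwise. With $\mu_0=0$, summation by parts gives
$$\sum_{u\notin A}\mu_ub_u(A)=\mu_nf(A)-\sum_{u=1}^n(\mu_u-\mu_{u-1})f(Y_{u-1})\le\tfrac14f(A).$$
Here we used the order of the items, the non-negativity of $f$, and $\mu_n\le1/4$. The third term is therefore at most $p_{j-1}g_{j-1}/4$. $\square$

Stopping at level $k$ leaves a boundary term, which the next lemma controls. Put $\gamma=1/4$ if $k=2$, and $\gamma=1/(4k)$ if $k\ge3$. Write $a^+=\max\{a,0\}$.

**Lemma 3.** *For $k\ge2$,*
$$p_k\le\frac{e^{3/(8k)}}{\sqrt{2\pi k}}\tag{6}$$
*and*
$$p_k-\tfrac14p_{k-1}\le\tfrac94\eta+\gamma\,(Q-\eta)^+.\tag{7}$$

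*Proof.* *Reduction to equal weights.* We first show that a constant upper bound on $\mathbb E[\psi(N)]$, for a bounded function $\psi$, need only be checked when $\lambda=0$ and all positive weights are equal.

The variable $N$ is a sum of independent Bernoulli variables with odds $x_u$ and a Poisson variable of mean $\lambda$. It is therefore a limit in distribution of finite sums of independent Bernoulli variables whose odds add up to $k$.

For a fixed number of variables, maximize $\mathbb E[\psi(N)]$ over all non-negative odds with sum $k$, and take a maximizer with the fewest positive entries. If two odds vary with fixed sum $s$ and product $\tau$, the objective has the form $(C+C'\tau)/(1+s+\tau)$. This is strictly monotone or constant on $0\le\tau\le s^2/4$. Two unequal positive odds would give an interior maximum, so the objective would be constant and one of them could be made zero. This contradicts our choice.

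We may thus assume that there are $\nu$ positive odds, each equal to $h=k/\nu$. If $\nu<k$, then $p_k=Q=0$, and the bounds (6) and (8) to which we apply the reduction are trivial. So let $h\le1$. We have $p_{j+1}/p_j=(k-jh)^+/(j+1)$ whenever $p_j>0$.

*Proof of (6).* Using $\ln(1+h)\ge2h/(2+h)$ and $h\le1$,
$$p_k=\frac{k^k}{k!}\cdot\frac{\prod_{i<k}(1-i/\nu)}{(1+h)^\nu}\le\frac{k^ke^{-k}}{k!}\exp\Bigl(-\frac{(k-1)h}2+\frac{kh}{2+h}\Bigr)\le\frac{k^ke^{-k}}{k!}\exp\Bigl(\frac h2-\frac{kh^2}6\Bigr).$$
The last exponent is at most $3/(8k)$, and Stirling's bound gives (6).

*Proof of (7) for $k\ge5$.* Here $x$ is arbitrary. Since $r\le1$, the left side of (7) is at most $\frac34p_k$. For $k\ge6$, (6) gives $p_k\le3/16$, so $\frac34p_k\le9/64=\frac94\eta$. For $k=5$, (6) gives $p_5<0.193<11/56$. Hence $\frac34p_5\le\frac9{64}+\frac1{20}(p_5-\frac1{16})$, which suffices because $Q\ge p_5$.

*Proof of (7) for $k=2,3,4$.* It is enough to prove
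$$p_k-\tfrac14p_{k-1}-\gamma Q\le(9-4\gamma)/64,\tag{8}$$
and the reduction applies to this inequality. Let $R^-=(1-Q)/p_{k-1}$ and $R^+=Q/p_{k-1}$. Multiplying (8) by $64/p_{k-1}=64(R^-+R^+)$ turns it into
$$(9-4\gamma)R^-+(9+60\gamma)R^+-64r+16\ge0.$$
Since $p_j/p_{j+1}\ge(j+1)/k$ for $j<k$, we have $R^-\ge\beta_k$, where $\beta_2=3/2$, $\beta_3=17/9$ and $\beta_4=71/32$. Keep five terms of $R^+$ and substitute $r=1-(k-1)h/k$. It remains to show that
$$\phi_k(h)=(9-4\gamma)\beta_k+(9+60\gamma)\sum_{j=0}^4\ \prod_{i=k-1}^{k-1+j}\frac{(k-ih)^+}{i+1}-48+\frac{64(k-1)h}k$$
is non-negative on $[0,1]$.

For $k=2$, the terms $j=0,1$ already give $\phi_2(h)\ge8h^2-4h+4>0$.

For $k=3,4$, note that $\phi_k$ is convex, because a product of non-negative, non-increasing convex functions is convex. Direct evaluation at $h=1/4$ gives the following.

| $k$ | The five products | $\phi_k(1/4)$ | $\phi_k'(1/4)$ |
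|---|---|---|---|
| 3 | $\frac56,\ \frac{15}{32},\ \frac3{16},\ \frac7{128},\ \frac3{256}$ | in $(0.82,0.83)$ | in $(1.32,1.33)$ |
| 4 | $\frac{13}{16},\ \frac{39}{80},\ \frac{143}{640},\ \frac{143}{1792},\ \frac{1287}{57344}$ | in $(4.14,4.15)$ | in $(3.47,3.48)$ |

In both rows $0<\phi_k'(1/4)<4\phi_k(1/4)$. The tangent at $1/4$ is therefore positive for all $h\ge0$, and so is $\phi_k$. $\square$

For $0\le j\le k$, draw $A_j\sim\pi_j$ and then $A_{j-1},\dots,A_0$ by Lemma 1(a). Let
$$v_j=\mathbb E\Bigl[\max_{i\le j}f(A_i)\Bigr].$$
Then $v_j\ge g_j\ge0$. Also $v_0\le\dots\le v_k$, because $A_{j-1}$ has distribution $\pi_{j-1}$. Define
$$V=\mathbb E\bigl[v_{\min\{N,k\}}\bigr]=\sum_{j<k}p_jv_j+Qv_k,\qquad L=\sum_{j<k}\omega_jL_j.$$

**Lemma 4.** $V\ge\frac49(1-\eta)L$.

*Proof.* We may assume $L>0$. If $k=1$, then $p_1=p_0$ by (1). Hence $Q\ge1/2$, and Lemma 2 gives $L=L_0\le g_1\le2V$.

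Let $k\ge2$. Summing Lemma 2 over $j$ gives
$$\sum_{j<k}p_jL_j\le\frac94\sum_{j\le k-2}p_jv_j+2p_{k-1}v_{k-1}+p_kv_k.\tag{9}$$

*Case 1: $r\le1/4$.* Here $q=0$, so the left side of (9) is $(1-Q)L$. The right side is $\mathbb E[\theta_N\,v_{\min\{N,k\}}]$ for the non-increasing sequence $\theta=(\frac94,\dots,\frac94,2,1,0,0,\dots)$ with $\theta_k=1$. By Chebyshev's sum inequality it is at most
$$\mathbb E[\theta_N]\,V=\Bigl(\tfrac94(1-Q)-\tfrac14p_{k-1}+p_k\Bigr)V\le\tfrac94(1-Q)V.$$
Thus $L\le\frac94V$.

*Case 2: $r>1/4$ and $Q\le\eta$.* Again $q=0$. The left side of (9) is at least $(1-\eta)L$, and the right side is at most $\frac94V$.

*Case 3: $r>1/4$ and $Q>\eta$.* Now $q=Q-\eta$. We claim that
$$L_{k-1}\le r\,v_k+\Bigl(\tfrac94-\gamma-r\Bigr)v_{k-1}.\tag{10}$$

For $k=2$, (1) gives $p_2=2rp_0>p_0/4$. The terms containing $g_0$ in Lemma 2 can then be dropped, so $L_1\le rv_2+v_1$. This implies (10), since $r\le1$.

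For $k\ge3$, (1) gives $p_{k-2}/p_{k-1}\le(k-1)/(kr)$. By Lemma 2,
$$L_{k-1}\le r\,v_k+\Bigl(1+\frac1{4r}-\frac1{4kr}\Bigr)v_{k-1}.$$
This implies (10), because $r+1/(4r)\le5/4$ and $1/(4kr)\ge\gamma$ for $r\in[1/4,1]$.

Add $q$ times (10) to (9). The left side becomes $(1-Q+q)L=(1-\eta)L$. On the right, the coefficient of $v_k$ is $p_k+qr\le2Q\le\frac94Q$. By (7), the coefficients of $v_{k-1}$ and $v_k$ have sum
$$2p_{k-1}+p_k+\Bigl(\tfrac94-\gamma\Bigr)q\le\tfrac94(p_{k-1}+\eta+q)=\tfrac94(p_{k-1}+Q).$$
Since $0\le v_{k-1}\le v_k$, these two terms contribute at most $\frac94(p_{k-1}v_{k-1}+Qv_k)$. The whole right side is therefore at most $\frac94V$. $\square$

**Lemma 5.** *Let $x\le y\le\mathbf 1$ with $|y|=l$, and let $S\sim\pi_l(y,0)$. Then $T=\textsf{Extract}(S,y,x,f)$ satisfies $\mathbb E[f(T)]\ge V$.*

*Proof.* After step 2 of $\textsf{Extract}$, the probability of obtaining the set $A$ together with $N'=j$ is proportional to
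$$x^A\frac{\lambda^{j-|A|}}{(j-|A|)!}\cdot\kappa_j,\qquad\text{where }\kappa_j=\frac{(l-k)^{l-j}}{(l-j)!}$$
for $j\le l$, and $\kappa_j=0$ for $j>l$. Thus $\Pr[N'=j]$ is proportional to $p_j\kappa_j$, and given $N'=j$ the set $A$ has distribution $\pi_j$. It follows that $\mathbb E[f(T)]=\mathbb E[v_{\min\{N',k\}}]$. Since $(v_j)$ is non-decreasing, it suffices to prove
$$\Pr[N'\le i]\le\Pr[N\le i]\qquad\text{for all }i<k.\tag{11}$$

If $l=k$, then $N'=k$ and (11) holds. Let $l>k$. Since $\kappa_{j+1}/\kappa_j=(l-j)/(l-k)$ for $j\le l$, the sequence $\kappa$ is non-decreasing up to index $k$ and non-increasing from there on. Let $W$ be Poisson with mean $k$. We claim that
$$\mathbb E[\kappa_N\mid N<k]\le\mathbb E[\kappa_W\mid W<k]\le\mathbb E[\kappa_W\mid W\ge k]\le\mathbb E[\kappa_N\mid N\ge k].\tag{12}$$

By (1), $p_j/\Pr[W=j]$ is non-increasing in $j$. Conditioned on either of the two ranges, $N$ is therefore stochastically smaller than $W$. This gives the two outer inequalities.

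Reweighting the law of $W$ by $\kappa$ produces $\mathrm{Bin}(l,k/l)$. The middle inequality is thus equivalent to
$$\Pr[\mathrm{Bin}(l,k/l)<k]\le\Pr[W<k].$$
Hoeffding (1956, Theorem 4) proved that if a sum of $\nu$ independent Bernoulli variables has integer mean $k$, then its probability of being at most $k-1$ is no larger than that of $\mathrm{Bin}(\nu,k/\nu)$. Apply this to $l$ variables of mean $k/l$ and $\nu-l$ variables of mean zero, and let $\nu\to\infty$. This proves (12).

For $i<k$ we now have $\mathbb E[\kappa_N\mid N\le i]\le\mathbb E[\kappa_N\mid N<k]\le\mathbb E[\kappa_N]$, which is equivalent to (11). $\square$

*Proof of Theorem 1.* Condition on the iterates and on the index $t$ chosen in step 3. Apply Lemmas 4 and 5 with $f=f_i$, $x=x_t^i$ and $B=O_i$. The corresponding quantity $L$ is $f_i(O_i)-\langle\mathbb E[d_t^i\mid z_t],\mathbf 1_{O_i}-x_t^i\rangle$. Summing over $i$ and taking expectations gives
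$$\mathbb E\Bigl[\sum_if_i(T_i)\Bigr]\ge\frac49(1-\eta)\Bigl(F(O)-\mathbb E\Bigl[\frac1H\sum_{t=1}^H\sum_{i=1}^m\langle d_t^i,\mathbf 1_{O_i}-x_t^i\rangle\Bigr]\Bigr).\tag{13}$$

We bound the last term by the usual analysis of online gradient ascent (Zinkevich 2003). A non-negative submodular function is subadditive, so every value of $f_i$ lies in $[0,nM]$. The vector $d_t=(0,d_t^1,\dots,d_t^m)$ therefore has $\|d_t\|^2\le mn^3M^2$.

Let $z^*=(\mathbf 1_O,\mathbf 1_{O_1},\dots,\mathbf 1_{O_m})\in\mathcal K$. Projection does not increase the distance to $z^*$, so
$$2\sigma\langle d_t,z^*-z_t\rangle\le\|z_t-z^*\|^2-\|z_{t+1}-z^*\|^2+\sigma^2\|d_t\|^2.$$
Sum over $t$ and use $\|z_1-z^*\|^2\le2mn$. In every run,
$$\frac1H\sum_{t=1}^H\langle d_t,z^*-z_t\rangle\le\frac{mn}{\sigma H}+\frac{\sigma mn^3M^2}2=\frac{\sqrt2\,mn^2M}{\sqrt H}\le\varepsilon M\le\varepsilon F(O).$$
Since $\frac49(1-\frac1{16})=\frac5{12}$, the theorem follows from (13). $\square$

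### 3.2 Enhanced results for larger $k$

The value of $\eta$ enters the proof of Lemma 4 only through (7). For larger $k$, a smaller value is admissible.

**Corollary 1.** *For $k\ge6$, $\textsf{Level-Sampling}$ with $\eta=1/(7\sqrt k)$ satisfies*
$$\mathbb E[F(S)]\ge\mathbb E\Bigl[\sum_if_i(T_i)\Bigr]\ge\Bigl(\frac49\Bigl(1-\frac1{7\sqrt k}\Bigr)-\varepsilon\Bigr)F(O).$$

*Proof.* Since $e^{1/16}/\sqrt{2\pi}<3/7$, (6) gives $p_k\le3\eta$. Hence $p_k-\frac14p_{k-1}\le\frac34p_k\le\frac94\eta$, so (7) holds for this $\eta$. Lemmas 4 and 5 and the proof of Theorem 1 now apply without change. $\square$
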